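# Equilibria from Comparisons: Simulating Deterministic Value Methods on Convex Classes of Games, with Applications to Leader-Follower Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Direct search with simple decrease asks a decision maker only which of two outcomes is better, whereas most equilibrium methods combine the numerical costs of several players. We show how to dispense with the numbers. Consider any convex class of games on convex bodies, with Lipschitz costs that are convex in each player's own decision. Suppose that a deterministic method finds an $\varepsilon$-Nash equilibrium of every game in the class from $Q$ queries for costs, or expected costs, of precision $\eta$. Then a randomized method reaches expected Nash gap $2\varepsilon$ from pairwise comparisons of decision profiles alone. After normalization, the number of comparisons is polynomial in $Q$, $1/\eta$, $1/\varepsilon$, the dimension and the aspect ratio of the feasible sets. We do not bound the running time.

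Exponentially many comparisons can be necessary if either convexity assumption is dropped, if the value method is randomized, if its precision is exponentially fine, or if only unilateral comparisons are allowed. As an application, we obtain a comparison-only bilevel method for problems with several followers whose equilibrium is Lipschitz and satisfies an error bound.

**Key words:** *Leader-follower equilibrium, direct search method, comparison oracle, Nash equilibrium, query complexity*

## 1 Introduction

In a leader-follower problem, a leader commits to a decision and the followers respond with a Nash equilibrium. When no formulas for the objectives are available, direct search is a natural tool. Mersha and Dempe [17] applied it at the upper level, and Zhang and Lin [26] applied it at both levels, with each participant consulting only her own objective. Diouane et al. [7] later gave guarantees for inexact lower level solutions. For several followers, Niu, Wang and Ziani [18] proposed a first-order method.

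The work [26] leaves two related questions open. Its algorithms permit a zero forcing function, so that participants need only compare outcomes, but its analysis uses positive forcing functions and hence numerical values. Also, for several followers it replaces the lower level direct search by a trust region method.

Behind both questions is the same difficulty. A pure Nash equilibrium depends only on how each player ranks the outcomes. The properties that make it computable, such as monotonicity, depend on the scales on which costs are measured, and comparisons do not determine these scales. Can a method exploit a numerical structure that it cannot observe?

For one decision maker, optimization by comparisons is well developed; see [6, 13, 21, 25]. Chayti et al. [5] treat nonsmooth objectives when the answers are noisy with a known link function, from which cost differences can be estimated. In games, payoff-based methods [4, 23] observe cost values, and the ranking model of Liu et al. [16] reveals them through its noise. The closest work is that of Barakat [3] on purely ordinal, unilateral comparisons. It shows that regret and coarse correlated equilibria cannot be identified from such data, and proves convergence to Nash equilibria in ordinal potential games. We know of no earlier general reduction from values to comparisons for equilibrium problems.

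This paper gives such a reduction. Throughout, costs are Lipschitz and convex in the player's own decision, and a player may compare any two feasible profiles. The contributions are as follows.

(a) On every convex class of such games, every deterministic method using values of finite precision can be simulated by comparisons. The number of comparisons is polynomial in the number of value queries, the inverse precision, the inverse accuracy and the size parameters (Theorem 4.3). Neither smoothness nor monotonicity is needed, and nearly tied comparisons may be answered wrongly.

(b) If the followers' class has such a method with polynomial bounds, and their equilibrium is Lipschitz and satisfies an error bound, then polynomially many comparisons give an approximate stationary point of the leader's problem (Theorem 4.5).

(c) Polynomial bounds follow for nonsmooth monotone games, their $\ell_p$ analogues, and two-team potential games (Corollary 5.1).

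(d) Five relaxations of Theorem 4.3 each lead to an exponential lower bound (Theorem 5.2).

The idea is to run the value method on invented numbers. If its output is a poor equilibrium, convexity of the class supplies a linear inequality that separates the invented numbers from the true ones. A learner can use this inequality without ever seeing a true cost.

The learner is exponential weights [9]. Using it to build a surrogate that passes linear tests is an idea from complexity theory and privacy [11, 24]. There the tests are evaluated on the true object. Here they come from a minimax argument, and the experts are comparisons with scaled copies of earlier profiles.

Section 2 describes the model, Section 3 the algorithms, and Section 4 their convergence. Section 5 contains the applications and the lower bounds.

## 2 The Leader-Follower Problem

### 2.1 The model

Follower $i\in\{1,\dots,N\}$ chooses $y_i\in Y_i\subset\mathbb R^{m_i}$ and has cost $f_i(y)$, where $y\in Y=\prod_iY_i\subset\mathbb R^m$. We suppress the leader's decision for the moment. Norms are Euclidean unless indicated, and all maps and probability laws are assumed measurable.

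**Assumption 2.1** *Each $Y_i$ is compact and convex and contains the ball of radius $r>0$ about the origin, and $Y$ lies in the unit ball. Each $f_i:Y\to[-1,1]$ is $1$-Lipschitz and is convex in $y_i$.*

The normalizations can be arranged by translation and scaling. The *Nash gap* of the game $f=(f_1,\dots,f_N)$ is
$$\operatorname{Gap}_f(y):=\sum_{i=1}^N\Big[f_i(y)-\min_{z_i\in Y_i}f_i(z_i,y_{-i})\Big].$$
A class $\mathcal C$ of games on $Y$ is *convex* if $tf+(1-t)f'\in\mathcal C$ whenever $f,f'\in\mathcal C$ and $t\in[0,1]$. The class is known to the algorithm, but the game is not.

The leader chooses $x$ in a compact convex set $X\subset\mathbb R^n$ that lies between the balls of radii $r$ and $1$ about the origin. Her cost $F(x,y)$ is $1$-Lipschitz, and the followers play the game $f(x,\cdot)$. The next assumption is used only at the upper level.

**Assumption 2.2** *For each $x$, the game $f(x,\cdot)$ has an equilibrium $y(x)$. For some known $\Lambda\ge1$, the map $y(\cdot)$ is $\Lambda$-Lipschitz and*
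$$\|y-y(x)\|^2\le\Lambda^2\operatorname{Gap}_{f(x,\cdot)}(y)\qquad(x\in X,\ y\in Y).$$

This holds in the usual setting where $G=(\nabla_{y_i}f_i)_i$ is $L$-Lipschitz in $(x,y)$ and $\mu$-strongly monotone in $y$. In that case $y(\cdot)$ is $L/\mu$-Lipschitz. Fix $x$ and let $b$ be the profile of best responses to $y$. The gap at $y$ is at least $\mu\|y-b\|^2/2$, and the optimality conditions give
$$\mu\|b-y(x)\|^2\le\sum_i\langle G_i(b)-G_i(b_i,y_{-i}),\,b_i-y_i(x)\rangle\le\sqrt N L\|b-y\|\,\|b-y(x)\|.$$
The error bound follows from the triangle inequality.

### 2.2 Values and comparisons

A *value query* is a probability distribution $\pi$ on $Y$. An answer of precision $\eta$ is any $a\in\mathbb R^N$ with $|a_i-\mathbb E_\pi f_i|\le\eta$ for all $i$. Point masses give ordinary function evaluations. General distributions, in the spirit of statistical queries [14], also cover mixed strategies and randomized smoothing.

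**Definition 2.3** *A $(Q,\eta,\varepsilon)$-method for $\mathcal C$ is a deterministic algorithm that makes $Q$ adaptive value queries and returns $y\in Y$. It guarantees $\operatorname{Gap}_f(y)\le\varepsilon$ whenever $f\in\mathcal C$ and all answers have precision $\eta$ for $f$.*

We extend such a method arbitrarily to all other sequences of answers, still with $Q$ queries. A family of classes is *tractable* if for every $\varepsilon$ it has such methods with $Q$ and $1/\eta$ polynomial in $m$, $1/r$ and $1/\varepsilon$.

**Definition 2.4** *A comparison of tolerance $\nu$ for a function $\varphi$ returns $\operatorname{cmp}(z,z')\in\{-1,1\}$. The answer is the sign of $\varphi(z)-\varphi(z')$ whenever $|\varphi(z)-\varphi(z')|>\nu$. Otherwise it is drawn afresh from an arbitrary law depending only on $(z,z')$.*

Comparisons are *exact* if $\nu=0$. A comparison for $f_i$ is *unilateral* if $z_{-i}=z'_{-i}$. We do not restrict ourselves to unilateral comparisons.

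### 2.3 Stationary points and smoothing

Let $\Phi:X\to\mathbb R$ be $1$-Lipschitz. Following Goldstein [10], let $\partial_\delta\Phi(x)$ be the closed convex hull of the gradients of $\Phi$ at interior points of $X$ within distance $\delta$ of $x$. Stationarity is measured by
$$S_\delta(x):=\min\Big\{1,\ \min_{g\in\partial_\delta\Phi(x)}\max_{x'\in X}\langle g,x-x'\rangle\Big\}.$$
If $\Phi$ is convex, each $g\in\partial_\delta\Phi(x)$ satisfies $\Phi(x)-\Phi(x')\le\langle g,x-x'\rangle+2\delta$. Since also $\Phi(x)-\Phi(x')\le2$, we get
$$\Phi(x)-\min_X\Phi\le2S_\delta(x)+2\delta.\tag{2.1}$$

Let $w,w'$ be uniform on the unit ball of $\mathbb R^n$ and $s$ uniform on its sphere, all independent. Two balls of radius $\sigma$ with centers at distance $d\le2\sigma$ share a ball of radius $\sigma-d/2$. The total variation distance therefore satisfies
$$\operatorname{TV}(v+\sigma w,\ v'+\sigma w)\le\frac{n\|v-v'\|}{2\sigma}.\tag{2.2}$$
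For Lipschitz $\varphi$ we also use the identity [8]
$$\nabla_v\,\mathbb E\varphi(v+\sigma w)=\frac n\sigma\,\mathbb E[\varphi(v+\sigma s)s].\tag{2.3}$$

## 3 Bilevel Direct Search by Comparisons

### 3.1 Direct search for one decision maker

The first algorithm serves both the leader and a follower seeking a best response. It combines smoothing [8, 15], rank-weighted directions as in evolution strategies [20], and Frank–Wolfe steps.

**Algorithm 1: Rank search.**

*Input:* comparisons for a $1$-Lipschitz $\Phi:X\to\mathbb R$, and $\delta,\varepsilon\in(0,1)$.

*Initialization:* Set $x=a=b=0$ and
$$\theta=\frac\delta4,\quad\sigma=\frac{\theta r}2,\quad M=\frac n\sigma,\quad\alpha=\frac{\varepsilon}{100M^2},\quad K=\Big\lceil\frac{10^4M^2}{\varepsilon^2}\Big\rceil.$$
Perform $K^2$ phases, each consisting of the following steps.

*Step 1.* Place marks $p_k=a+(k/K)(b-a)$ for $k=1,\dots,K$. The *rank* $h(z)$ of a point $z$ is the fraction of marks with $\operatorname{cmp}(z,p_k)=1$.

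*Step 2.* Perform $K$ iterations of the following form.

- Let $g$ be the mean of $K$ independent copies of $(1-\theta)M\,h\big((1-\theta)x+\sigma(s+w)\big)s$.
- Store a fresh *probe* $\xi=(1-\theta)x+\sigma(w+w')$.
- Choose $q\in X$ minimizing $\langle g,q\rangle$, and replace $x$ by $x^+=x+\alpha(q-x)$.

*Step 3.* Scan the $K$ probes of this phase. Replace $a$ by $\xi$ if $\operatorname{cmp}(\xi,a)=-1$, and replace $b$ by $\xi$ if $\operatorname{cmp}(\xi,b)=1$.

*Return* the starting point $\hat x$ of a uniformly chosen iteration.

All trial points lie in $X$, because $X$ is convex and contains the ball of radius $r$.

### 3.2 Bilevel direct search algorithms

The next algorithm attaches numbers to profiles. It runs for $T$ epochs. In each epoch it receives $P$ profiles one at a time and must give each a number immediately. At the end of the epoch it receives a *test*, which is a coefficient for each of these profiles. Profiles are numbered $z_1,\dots,z_{TP}$ over the whole run.

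**Algorithm 2: Scale learner.**

*Input:* comparisons for a $1$-Lipschitz $\varphi:Y\to[-1,1]$, an integer $P$, a bound $B$, and $\zeta\in(0,1)$.

*Initialization:* Set $D=\lceil8/\zeta\rceil$. Let $T$ be the least positive integer with $8\ln W\le T\zeta^2$, where $W=2D(TP+1)$. Set $\beta=\sqrt{2\ln W/T}$. Give weight $\omega_j=1/W$ to each *expert*
$$j=(t,k,o)\in\{1,\dots,TP+1\}\times\{1,\dots,D\}\times\{-1,1\}.$$

*Step 1.* When $z_l$ arrives, expert $j=(t,k,o)$ votes
$$v_j(l)=\begin{cases}o,&l<t,\\ \operatorname{cmp}\big(z_l,(k/D)z_t\big),&l\ge t.\end{cases}$$
Report $u_l=\sum_j\omega_jv_j(l)$.

*Step 2.* At the end of an epoch, receive coefficients $\lambda_l$ with $\sum_l|\lambda_l|\le B$. Multiply each $\omega_j$ by $\exp\big(\frac\beta B\sum_l\lambda_lv_j(l)\big)$ and normalize the weights to sum to one. Both sums over $l$ run over the current epoch.

**Algorithm 3: Lower level algorithm.**

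*Input:* a convex class $\mathcal C$, a $(Q,\eta,\varepsilon)$-method $\mathcal A$ for it with $\eta,\varepsilon\in(0,1)$, and comparisons for $f_1,\dots,f_N$.

*Initialization:* Set
$$B=\frac{2N}\eta,\quad\zeta=\frac{\varepsilon}{3NB},\quad J=\Big\lceil\frac{2\ln(2NQ)}{\zeta^2}\Big\rceil,\quad P=QJ.$$
Each follower starts a copy of Algorithm 2 for his own cost. Each of the $T$ epochs has three steps.

*Step 1.* Run $\mathcal A$ from the beginning. At its query $\pi_q$, draw $J$ independent profiles from $\pi_q$ and pass them to every learner. Answer with $(a_{iq})_i$, where $a_{iq}$ is the mean of the $J$ numbers reported by learner $i$. Let $y$ be the output of $\mathcal A$.

*Step 2.* Follower $i$ applies Algorithm 1 to $f_i(\cdot,y_{-i})$, with both accuracy parameters equal to $\varepsilon/(12N)$, and obtains $b_i$. For any game $f'$ define
$$\ell(f'):=\sum_i\big[f'_i(y)-f'_i(b_i,y_{-i})\big].$$

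*Step 3.* Choose $\lambda\in\mathbb R^{N\times Q}$ with $\|\lambda\|_1\le B$ such that
$$\ell(f')\le\varepsilon+\sum_{i,q}\lambda_{iq}\big(\mathbb E_{\pi_q}f'_i-a_{iq}\big)\qquad\text{for all }f'\in\mathcal C.\tag{3.1}$$
Give learner $i$ the coefficient $\lambda_{iq}/J$ for each profile drawn from $\pi_q$.

*Return* the profile $y$ of a uniformly chosen epoch.

Step 3 depends only on the known class and the transcript, so it uses no comparisons. We prove below that it can always be carried out.

**Algorithm 4: Upper level algorithm.** Run Algorithm 1 on the $1$-Lipschitz function
$$\Phi(x):=\frac{F(x,y(x))}{1+\Lambda}.$$
To compare $x$ with $x'$, run Algorithm 3 afresh at both points, obtaining $y$ and $y'$. Then ask the leader to compare $(x,y)$ with $(x',y')$. The lower level accuracy is specified in Section 4.3.

## 4 Convergence Analysis

### 4.1 The two subroutines

**Proposition 4.1** *If $\nu\le K^{-3}$, Algorithm 1 makes at most $2K^5$ comparisons and $\mathbb E\,S_\delta(\hat x)\le\varepsilon$.*

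*Proof.* The count is immediate. Fix a phase. Put $H(z)=\mathbb Eh(z)$ on $X$ and $H=0$ elsewhere, and define
$$\bar H(x):=\mathbb E\,H\big((1-\theta)x+\sigma(w+w')\big)\in[0,1].$$
By (2.2), smoothing $H$ once gives an $M/2$-Lipschitz function. Hence, by (2.3), $\nabla\bar H$ is $M^2/2$-Lipschitz and $g$ is an unbiased estimate of it, with $\mathbb E\|g-\nabla\bar H(x)\|\le M/\sqrt K$. The diameter of $X$ is at most $2$. Two Taylor expansions at $x$ and the choice of $q$ therefore give, for every $x'\in X$,
$$\bar H(x^+)\le\bar H\big(x+\alpha(x'-x)\big)+2\alpha\|g-\nabla\bar H(x)\|+2M^2\alpha^2.\tag{4.1}$$

Define the excess of a point by $e(z):=\max\{0,\Phi(a)-\Phi(z),\Phi(z)-\Phi(b)\}$. Condition on the history before an iteration. Write $S=S_\delta(x)$, and let $p$ be the probability that the probe has excess above $1/K$. We claim that some $x'\in X$ satisfies
$$\bar H(x)-\bar H\big(x+\alpha(x'-x)\big)\ge\frac{\alpha S}4-\frac3K-\frac\alpha4(2p+M\alpha).\tag{4.2}$$

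If $\alpha S/4\le3/K$, take $x'=x$. Otherwise, the minimax theorem gives $x'$ with $\langle\gamma,x-x'\rangle\ge S$ for all $\gamma\in\partial_\delta\Phi(x)$. Let $\xi$ be the probe and $\xi'=\xi+(1-\theta)\alpha(x'-x)$. Almost surely the segment $[\xi,\xi']$ lies in the interior of $X$, within $2\theta+2\alpha\le\delta$ of $x$. Since $\xi$ has a density, almost surely $\Phi$ is differentiable almost everywhere on this segment. Integrating along it gives
$$d:=\Phi(\xi)-\Phi(\xi')\ge\alpha S/2>6/K.$$
As $d>2\nu$, every mark counted in $h(\xi')$ is also counted in $h(\xi)$.

Suppose in addition that $e(\xi),e(\xi')\le1/K$. Then the interval $[\Phi(\xi')+2/K,\ \Phi(\xi)-2/K]$ lies strictly between $\Phi(a)$ and $\Phi(b)$. Along $a,p_1,\dots,p_K=b$, successive values of $\Phi$ differ by at most $2/K$. So at least $Kd/2-3$ marks have values in this interval. These marks are counted for $\xi$ and not for $\xi'$, whence
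$$h(\xi)-h(\xi')\ge\alpha S/4-3/K.$$
By (2.2), the additional supposition fails with probability at most $2p+M\alpha$. Taking expectations proves (4.2).

We next bound the average of $p$. Let $e^*$ be the largest excess of a probe in a phase. Each comparison in Step 3 loses at most $\nu$, so that step increases $\Phi(b)-\Phi(a)$ by at least $e^*-2K\nu$. This difference starts at $0$ and never exceeds $2$. The sum of $e^*$ over all phases is thus at most $2+2K^3\nu\le4$. By Markov's inequality, the average of $\mathbb Ep$ over all iterations is at most $4/K$.

Finally, combine (4.1) and (4.2) and average over all iterations. Within a phase the decrements of $\bar H$ sum to at most $1$. Therefore
$$\mathbb E\,S_\delta(\hat x)\le\frac{16}{K\alpha}+\frac8K+\frac{8M}{\sqrt K}+9M^2\alpha\le\varepsilon.\qquad\blacksquare$$

The next lemma says that the reported numbers pass the tests on average, although the learner never sees a value of $\varphi$.

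**Lemma 4.2** *Let $\nu\le\zeta/8$. For every sequence of profiles and tests, however adaptively chosen, Algorithm 2 satisfies*
$$\frac1T\sum_{l=1}^{TP}\lambda_l\big(\varphi(z_l)-u_l\big)\le B\zeta.$$
*It makes at most $D(TP)^2$ comparisons, and $T=O(\zeta^{-2}\log(2P/\zeta))$.*

*Proof.* The last sentence follows from the definitions. Fix a completed run.

We first assign an expert $j(c)$ to each level $c\in[-1,1]$ with $c\ne\varphi(0)$. If $c>\varphi(0)$, let $(t,k)$ be the lexicographically first pair with $\varphi((k/D)z_t)\ge c$, and put $j(c)=(t,k,-1)$. If there is no such pair, put $j(c)=(TP+1,1,-1)$.

For $l<t$, minimality gives $\varphi(z_l)<c$, in agreement with the default vote $-1$. If the pair exists, minimality and $\varphi(0)<c$ also give $\varphi(((k-1)/D)z_t)<c$. By the Lipschitz condition,
$$c\le\varphi\big((k/D)z_t\big)<c+1/D.$$
Consequently, for every $l$,
$$v_{j(c)}(l)=\operatorname{sign}(\varphi(z_l)-c)\quad\text{whenever}\quad|\varphi(z_l)-c|>1/D+\nu.$$
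For $c<\varphi(0)$, reverse the inequalities and use the default vote $1$ to reach the same conclusion.

Every $a\in[-1,1]$ equals $\frac12\int_{-1}^1\operatorname{sign}(a-c)\,dc$. Hence
$$\Big|\varphi(z_l)-\frac12\int_{-1}^1v_{j(c)}(l)\,dc\Big|\le\frac2D+2\nu\le\frac\zeta2.\tag{4.3}$$

We now apply the exponential weights argument [9]. In each epoch the gain $\gamma_j=B^{-1}\sum_l\lambda_lv_j(l)$ lies in $[-1,1]$. Hoeffding's lemma gives
$$\ln\sum_j\omega_je^{\beta\gamma_j}\le\beta\sum_j\omega_j\gamma_j+\beta^2/2.$$
Summed over the epochs, the left side is at least $\beta$ times the total gain of any expert, minus $\ln W$. So, for every $j$,
$$\sum_{l=1}^{TP}\lambda_l\big(v_j(l)-u_l\big)\le B\Big(\frac{\ln W}\beta+\frac{\beta T}2\Big)\le\frac{BT\zeta}2.$$
Take $j=j(c)$, average over $c$, and use (4.3) with $\sum_{l=1}^{TP}|\lambda_l|\le BT$. ∎

### 4.2 Lower level algorithm

**Theorem 4.3** *Let $\mathcal C$ be a convex class of games satisfying Assumption 2.1, and let $\mathcal A$ be a $(Q,\eta,\varepsilon)$-method for $\mathcal C$, with $\eta,\varepsilon\in(0,1)$. There is a number $U$, bounded by a universal polynomial in $m$, $1/r$, $Q$, $1/\eta$ and $1/\varepsilon$, with the following property. For every $f\in\mathcal C$ and every tolerance $\nu\le1/U$, Algorithm 3 makes at most $U$ comparisons and returns $\hat y$ with*
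$$\mathbb E\operatorname{Gap}_f(\hat y)\le2\varepsilon.$$
*It runs $\mathcal A$ a total of $O\big(N^4(\varepsilon\eta)^{-2}\log\frac{2NQ}{\varepsilon\eta}\big)$ times.*

*Proof.* We first show that Step 3 is possible. Fix an epoch and write $V(f')=(\mathbb E_{\pi_q}f'_i)_{i,q}$. Let $f'\in\mathcal C$.

If $\|V(f')-a\|_\infty\le\eta$, then the answers given to $\mathcal A$ were valid for $f'$. Since $\mathcal A$ is deterministic, its guarantee applies to this very run, and $\ell(f')\le\operatorname{Gap}_{f'}(y)\le\varepsilon$. Otherwise, $\ell(f')\le2N\le B\|V(f')-a\|_\infty$. The two cases together give
$$\sup_{f'\in\mathcal C}\ \min_{\|\lambda\|_1\le B}\big[\ell(f')-\langle\lambda,V(f')-a\rangle\big]\le\varepsilon.$$
The bracket is affine in $\lambda$ and in $(\ell(f'),V(f'))$. Since $\mathcal C$ is convex, the latter vector ranges over a bounded convex set of finite dimension. The minimax theorem, applied to its closure, gives one $\lambda$ that satisfies (3.1) for all $f'$.

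We take the solution of least Euclidean norm. This choice is measurable, because $\mathcal C$ is separable in the uniform norm and countably many of the inequalities suffice.

Now apply (3.1) to the true game. Let $\hat V_{iq}$ be the mean of $f_i$ over the $J$ profiles drawn from $\pi_q$, and put
$$R:=\sum_i\Big[f_i(b_i,y_{-i})-\min_{z_i}f_i(z_i,y_{-i})\Big].$$
Then
$$\operatorname{Gap}_f(y)=\ell(f)+R\le\varepsilon+R+B\|V(f)-\hat V\|_\infty+\langle\lambda,\hat V-a\rangle.\tag{4.4}$$
We bound the last three terms in turn.

First, Proposition 4.1 and (2.1) give $\mathbb ER\le\varepsilon/3$.

Second, conditionally on the history before its query, each entry of $V(f)-\hat V$ is a mean of $J$ independent centered variables, each with range at most $2$. Its moment generating function at $t$ is therefore at most $\exp(t^2/(2J))$. The usual maximal inequality, which needs no independence between entries, gives
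$$B\,\mathbb E\|V(f)-\hat V\|_\infty\le B\sqrt{2\ln(2NQ)/J}\le B\zeta\le\varepsilon/3.$$

Third, $\sum_q\lambda_{iq}(\hat V_{iq}-a_{iq})$ is exactly this epoch's contribution to the sum in Lemma 4.2 for learner $i$. Hence the average of $\langle\lambda,\hat V-a\rangle$ over the epochs is at most $NB\zeta=\varepsilon/3$.

Averaging (4.4) over the epochs proves the bound on the gap. The number of comparisons is at most $U:=ND(TQJ)^2+2NTK^5$, where $K$ is the largest parameter of Algorithm 1 used in Step 2. This is polynomial as stated, since $N\le m$. The condition $\nu\le1/U$ meets the requirements of both subroutines. The number of runs of $\mathcal A$ is $T$. ∎

**Remark 4.4** Exact comparisons are unchanged when each cost is composed with its own strictly increasing function. So it is enough that the players' preferences have *some* representation in $\mathcal C$, and nobody needs to know it. The bound then holds for every such representation.

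### 4.3 Upper level algorithm

**Theorem 4.5** *Suppose that all games $f(x,\cdot)$ belong to a tractable convex class satisfying Assumption 2.1, and that Assumption 2.2 holds. Let $\delta,\varepsilon\in(0,1)$.*

(a) *Algorithm 4 returns $\hat x$ with $\mathbb E\,S_\delta(\hat x)\le2\varepsilon$. One further lower level run gives $\hat y$ with $\mathbb E\|\hat y-y(\hat x)\|^2\le\varepsilon$. The total number of comparisons and the inverse of the required tolerance are polynomial in $n$, $m$, $1/r$, $\Lambda$, $1/\delta$ and $1/\varepsilon$.*

(b) *With exact comparisons, let $x_k$ be the output for $\delta=\varepsilon=k^{-2}$, $k\ge2$. Almost surely, every accumulation point $x^*$ of $\{x_k\}$ is Clarke stationary. That is, the Clarke derivative of any Lipschitz extension of $\Phi$ satisfies $\Phi^\circ(x^*;x-x^*)\ge0$ for all $x\in X$.*

*Proof.* (a) Let $K$ be the parameter of the upper level search and put $\nu=K^{-3}$. Apply Theorem 4.3 at the lower level with accuracy
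$$\varepsilon'=\frac{\varepsilon\nu^2}{72\Lambda^2K^5},$$
and require tolerance $\nu/3$ from the leader. Each lower level output satisfies $\mathbb E\|y-y(x)\|^2\le2\Lambda^2\varepsilon'$, which proves the claim about $\hat y$.

If both outputs in an upper level comparison are within $\nu/3$ of their equilibria, the answer respects tolerance $\nu$ for $\Phi$. By Markov's inequality, this fails with probability at most $36\Lambda^2\varepsilon'/\nu^2=\varepsilon/(2K^5)$.

Correcting all wrong answers outside the tolerance gives an oracle satisfying Definition 2.4. The runs with the actual and the corrected oracle differ with probability at most $\varepsilon$. Since $S_\delta\le1$, Proposition 4.1 gives the claim.

(b) Write $\delta_k=k^{-2}$. By (a), $\sum_k\mathbb E\,S_{\delta_k}(x_k)<\infty$, so $S_{\delta_k}(x_k)\to0$ almost surely. Choose $g_k\in\partial_{\delta_k}\Phi(x_k)$ attaining the minimum over $g$ in the definition of $S_{\delta_k}$. Along a subsequence, $x_k\to x^*$ and $g_k\to g$. Then $\langle g,x-x^*\rangle\ge0$ on $X$. Also $g\in\partial_\delta\Phi(x^*)$ for every $\delta>0$, so $g$ is a Clarke subgradient at $x^*$. ∎

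## 5 Applications and Lower Bounds

### 5.1 Tractable classes

Fix $p\ge2$. Call a game *$p$-monotone* if $G_i=\nabla_{y_i}f_i$ satisfies
$$\sum_i\|y_i-y_i'\|^{p-2}\langle G_i(y)-G_i(y'),\,y_i-y_i'\rangle\ge0$$
for all $y,y'$ outside a null set. The case $p=2$ is ordinary monotonicity.

Next, fix a partition of the players into two teams and write $y=(v,v')$. Call $f$ a *two-team potential game* if there is a Lipschitz function $\Pi(v,v')$, concave in $v'$, such that

- $f_i-\Pi$ does not depend on $y_i$ for players of the first team;
- $f_i+\Pi$ does not depend on $y_i$ for players of the second team.

This class includes exact potential games, convex-concave zero-sum games and adversarial team games [1].

**Corollary 5.1** *Under Assumption 2.1, both classes are convex and tractable. In either class, expected Nash gap $\varepsilon$ can therefore be reached with a number of comparisons polynomial in $m$, $1/r$ and $1/\varepsilon$.*

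*Proof.* Convexity is clear. For tractability we check that standard regularization methods tolerate finite precision.

Put $\bar f_i(y)=\mathbb Ef_i((1-\theta)y+\theta rw)$, with $w$ uniform on the unit ball of $\mathbb R^m$. Then $|\bar f_i-f_i|\le2\theta$, and $\bar f$ belongs to the same class as $f$. By (2.3), $\bar G=(\nabla_{y_i}\bar f_i)_i$ is $L$-Lipschitz with $L=\sqrt Nm/(\theta r)$. Splitting each coordinate of $s$ in (2.3) into its positive and negative parts, we obtain $\bar G(y)$ to within $\sqrt mL\eta$ from $2m$ value queries.

Take $\mu=\varepsilon/15$ and $\theta=\varepsilon/(12N)$. It suffices to approximate, to within $\varepsilon/(6N)$, a point $y$ with
$$\max_{z\in Y}\langle\bar G(y),y-z\rangle\le5\mu.\tag{5.1}$$
Indeed, convexity in each $y_i$ then gives $\operatorname{Gap}_f(y)\le5\mu+4N\theta$, and the gap is $2N$-Lipschitz.

For the first class, use the norm $|y|=(\sum_i\|y_i\|^p)^{1/p}$. Projection onto $Y$ is nonexpansive in this norm, and $\bar G+\mu I$ is $L_1$-Lipschitz with $L_1=\sqrt NL+1$. We have the standard inequality
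$$|a+b|^2\le|a|^2+2|a|^{2-p}\sum_i\|a_i\|^{p-2}\langle a_i,b_i\rangle+(p-1)|b|^2.$$
With $\gamma=\mu/((p-1)L_1^2)$, it shows that $y\mapsto\operatorname{Proj}_Y(y-\gamma(\bar G(y)+\mu y))$ contracts by the factor $\sqrt{1-\gamma\mu}$. Its fixed point satisfies (5.1). Iterating with inexact values approaches this point geometrically, up to an error $2\sqrt mL\eta/\mu$ in $|\cdot|$.

For the second class we follow the regularization in [19]. With $\bar\Pi$ the smoothed potential, set
$$\Psi(v)=\max_{v'}\big[\bar\Pi(v,v')-\mu\|v'\|^2/2\big].$$
The maximizer $v'(v)$ can be approximated by the preceding contraction with $p=2$. The gradient $\nabla\Psi(v)=\nabla_v\bar\Pi(v,v'(v))$ is $L_2$-Lipschitz, where $L_2=L(1+L/\mu)$.

Compute $g$ within $\mu/4$ of $\nabla\Psi(v)$, and a feasible $q$ maximizing $\langle g,v-q\rangle$. If this maximum is at most $2\mu$, then $(v,v'(v))$ satisfies (5.1). Otherwise, replacing $v$ by $v+\frac{\mu}{4L_2}(q-v)$ lowers $\Psi$ by at least $\mu^2/(8L_2)$. The oscillation of $\Psi$ is at most $2\sqrt N$, so polynomially many steps suffice. ∎

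In particular, Theorem 4.5 covers any number of followers with a Lipschitz, strongly monotone gradient map, such as the oligopoly models of [26] on bounded intervals.

### 5.2 Necessity of the hypotheses

We use the following theorem of Babichenko [2], which extends [12]. There are constants $L_0,\varepsilon_0>0$ with this property. Suppose that a randomized algorithm is given any $\Gamma:[0,1]^n\to[0,1]^n$ that is $L_0$-Lipschitz in the maximum norm, and finds $x$ with $\|\Gamma(x)-x\|_\infty\le\varepsilon_0$ with probability at least $2/3$. Then it needs $2^{\Omega(n)}$ evaluations of $\Gamma$ in the worst case.

**Theorem 5.2** *Consider any one of the following changes to Theorem 4.3:*

(a) *the class need not be convex;*

(b) *the value method may be randomized, with expected gap at most $\varepsilon$;*

(c) *the precision may be $\eta=2^{-\operatorname{poly}(n)}$;*

(d) *only unilateral comparisons are allowed;*

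(e) *costs need not be convex in the player's own decision.*

*There are classes $\mathcal C_n$ satisfying all remaining hypotheses for which expected gap $2\varepsilon$ requires $2^{\Omega(n)}$ exact comparisons. Here $m$, $1/r$, $Q$ and $1/\varepsilon$ are polynomial in $n$, and so is $1/\eta$ except in (c).*

*Proof.* Notation is local to this proof, and $n$ is large. The normalizations of Assumption 2.1 are restored by translation and polynomial rescaling. Ties are always answered by $1$. A *passive* player chooses a number in $[-1,1]$ that affects no cost.

*Construction for (a)–(d).* We store a solution where only values can read it. We also arrange that mixing games with different solutions creates an easy equilibrium.

Put $\kappa=n^{-2}$ and $\varepsilon=\kappa/20$. For each map $\Gamma$ as above, fix a point $c(\Gamma)$ of the grid $\{0,\kappa,\dots,1\}^n$ within $\kappa$ of a fixed point in the maximum norm. Identify the grid with a subset of a finite field $\mathbb F$ of size $2^{O(n\log n)}$. Choose $d$ nonzero elements of $\mathbb F$ as an alphabet, where $d\in[2n,4n)$ is a power of two. The words of length at most $n$ form a tree.

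Given field elements $\rho(\omega)$ at the internal nodes, label the tree by
$$\sigma(\emptyset)=c(\Gamma),\qquad\sigma(\omega\beta)=\sigma(\omega)+\beta\rho(\omega).$$
This is a recursive use of Shamir's secret sharing [22]. It has two properties.

(P1) If two labelings differ at a node, they differ at all but at most one of its children. This holds because distinct affine functions of $\beta$ agree at most once.

(P2) For uniform independent $\rho$, the joint law of the labels of fewer than $2^n$ leaves does not depend on the root label. This follows by induction on the depth. At most one subtree of the root contains $2^{n-1}$ or more of these leaves. So, given the labels of the children of the root, their law depends on at most one of those labels, and that label is uniform.

Choose unit vectors $e(\sigma)\in\mathbb R^K$, $\sigma\in\mathbb F$, with pairwise inner products at most $\kappa^2$ in absolute value, all orthogonal to a unit vector $e_0$. Random sign vectors achieve this with $K$ polynomial in $n$.

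Identify the leaves with the vertices of the cube $[0,1]^{n\log_2d}$. For a point $s$ with nearest vertex $\omega$, put
$$\chi(s)=1-2\|s-\omega\|_\infty,\qquad\phi(s)=\cos\tfrac{\pi\chi(s)}2\,e_0+\sin\tfrac{\pi\chi(s)}2\,e(\sigma(\omega)).$$
Since $\chi$ vanishes where the nearest vertex is not unique, $\phi$ is an $O(1)$-Lipschitz field of unit vectors.

Players 1 and 2 choose $x,x'\in[0,1]^n$, and player 3 chooses $u$ in the unit ball of $\mathbb R^K$. Player 4 chooses $s$ and a point $w$ of the same ball. Their costs are
$$f_1=\|x-x'\|^2,\quad f_2=\|u\|\,\|x'-\Gamma(x)\|^2,\quad f_3=\langle u,\phi(s)-(1-\kappa)w\rangle,\quad f_4=0.$$
The first two form the imitation game used in [2], with an added switch $\|u\|$. There are also $n$ passive players whose costs are the constant coordinates of $c(\Gamma)$.

In cases (c) and (d), player 4 also chooses $t$, and $K$ further passive players store a table.

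- In (c), $t\in[0,1]$. Assign the nodes to the points $t_\omega$ of a uniform grid of $[0,1]$, with spacing $\Delta=2^{-O(n\log n)}$. The $j$th table cost interpolates linearly the values $t_\omega+\Delta e_j(\sigma(\omega))/3$. It is $2$-Lipschitz and strictly increasing in $t$.
- In (d), $t$ lies in a unit cube of dimension $O(n\log n)$, and the nodes are assigned to distinct vertices. The $j$th table cost is $\chi(t)e_j(\sigma(\omega))$ if the nearest vertex carries $\omega$, and zero otherwise.

In (a), $\mathcal C_n$ consists of these games for all $(\Gamma,\rho)$. In (b)–(d), it is their convex hull.

*The lower bound.* In the game given by $(\Gamma,\rho)$, we always have $\|\phi(s)-(1-\kappa)w\|\ge\kappa$. So player 3 contributes at least $\kappa(1-\|u\|)$ to the gap. A gap of at most $\kappa/2$ thus forces $\|u\|\ge1/2$, and then $\|x-\Gamma(x)\|\le2\sqrt\kappa\le\varepsilon_0$. By Markov's inequality, an algorithm with expected gap at most $2\varepsilon$ finds such an $x$ with probability at least $4/5$.

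Draw $\rho$ uniformly. The answers to the permitted comparisons of passive players do not depend on $(\Gamma,\rho)$. Any other comparison needs at most two values of $\Gamma$ and two leaf labels. By (P2), every transcript of fewer than $2^{n-1}$ comparisons has the same probability if the root label is replaced by $0$. Such an algorithm can therefore be simulated from evaluations of $\Gamma$ alone, and Babichenko's theorem gives the bound $2^{\Omega(n)}$.

*The value methods.* Regard a game in $\mathcal C_n$ as an average over a random pair $(\Gamma,\rho)$. Let $\bar e(\omega)=\mathbb E\,e(\sigma(\omega))$. Let $\iota(\omega)$ be the probability that two independent draws have different labels at $\omega$. Then
$$\big|1-\|\bar e(\omega)\|^2-\iota(\omega)\big|\le\kappa^2.$$

At a leaf, $K$ values of $f_3$ of inverse polynomial precision give an estimate $\hat e(\omega)$ of $\bar e(\omega)$ with error at most $\kappa^2/4$. In (c) and (d), the table gives such an estimate at every node, with the precision allowed in each case. Thus $\hat\iota=1-\|\hat e\|^2$ is within $2\kappa^2$ of $\iota$.

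Call a leaf *good* if $\hat\iota\ge3\kappa$, in which case $\|\hat e\|\le1-\kappa$. If a good leaf $\omega$ is found, output
$$s=\omega,\qquad w=\hat e(\omega)/(1-\kappa),\qquad u=0,\qquad x=x'.$$
The gap is at most $\kappa^2$.

If none is found, read $\mathbb E\,c(\Gamma)$ from the passive players with precision $\kappa$, and let $x=x'$ be its projection onto $[0,1]^n$. Take any leaf $s$, put $w=0$, and let $u$ minimize $\langle u,\hat e(s)\rangle$. If $\iota(\emptyset)\le10\kappa$, some root label has probability at least $1-10\kappa$. Then $\|x-\mathbb E\,\Gamma(x)\|_\infty=O(\kappa)$, and the gap is $O(n\kappa^2)=o(\varepsilon)$. This already settles (a), where $\iota(\emptyset)=0$.

It remains to find a good leaf when $\iota(\emptyset)>10\kappa$. By (P1), the mean of $\iota$ over the children of a node is at least $1-1/d$ times its value at that node. Moreover $(1-1/d)^n\ge1/2$.

In (b), the mean over the leaves is therefore at least $5\kappa$. At least a fraction $\kappa$ of the leaves have $\iota\ge4\kappa$, and these are good. Testing $n^3$ random leaves fails with probability at most $e^{-n}$, which adds $O(ne^{-n})=o(\varepsilon)$ to the expected gap.

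In (c) and (d), descend from the root, always moving to the child with the largest $\hat\iota$. Each step loses at most $4\kappa^2$ against the best child. The leaf reached has $\iota\ge5\kappa-4n\kappa^2\ge4\kappa$, so it is good.

*Case (e).* Choose $V\subset\{-1,1\}^n$ of size $2^{\Omega(n)}$ with $|\langle v,v'\rangle|\le n/100$ for distinct members. In the game indexed by $v$, one player chooses $x\in[-1,1]^n$ at cost $-\max\{0,1-\|x-v\|_\infty\}$. There are also $n$ passive players with constant costs $v_1,\dots,v_n$. Let $\mathcal C_n$ be the convex hull of these games.

The first cost vanishes outside the open orthant of $v$. Hence, in a mixture with weights $p_v$, its value at $v$ is $-p_v$ and its minimum is $-\max_vp_v$. One query of precision $1/100$ estimates $\sum_vp_vv$. Taking inner products with $v/n$ then gives every $p_v$ to within $1/50$. The vertex with the largest estimate has gap at most $\varepsilon=1/25$.

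On the other hand, take the game indexed by a uniformly random $v$. All comparisons are ties until a queried point lies in the orthant of $v$. After $q$ comparisons, the output lies in this orthant with probability at most $(2q+1)/|V|$. Outside it the gap is $1$. ∎

## 6 Conclusions

On a convex class of Lipschitz games with costs convex in each player's own decision, comparisons can do the work of any deterministic value method of inverse polynomial precision, with a polynomial loss in the number of queries. The players' scales never have to be identified. When the class is tractable and the followers' equilibrium is Lipschitz and satisfies an error bound, this gives a bilevel method that uses only comparisons at both levels. Theorem 5.2 shows that five natural extensions of the reduction are false.

The polynomials obtained here have large degree, and we have not tried to reduce it. The method also needs a coordinator, and the choice of the multiplier in (3.1) need not be computationally efficient for an arbitrary class. It would be useful to determine the classes for which this step can be done in polynomial time.
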